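\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof of the exact worst-case convergence rate of the
alternating direction method of multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zamani, Abbaszadehpeivasti and de Klerk found the exact non-ergodic rate of the
alternating direction method of multipliers (ADMM) in dual objective value when
the first block is relatively strongly convex. Their proof verifies a
semidefinite programming certificate whose order grows with the number $N$ of
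iterations, and it requires $N\geq 4$. We give an elementary proof, based on a
descent property of the augmented Lagrangian with the sign of its penalty
reversed. The proof consists of one telescoping sum and a few scalar
inequalities, and it is valid for every $N\geq 1$. The exact rates for the
primal and dual residuals follow from the same sum. An example shows that the
range of step lengths cannot be enlarged if the dual bound is to hold for all $N$.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns separable convex programs of the form
\begin{equation}\label{P}
\min_{(x,z)\in\R^n\times\R^m} f(x)+g(z)\quad\text{s.t.}\quad Ax+Bz=b,
\end{equation}
with closed proper convex functions $f$ and $g$, and data $A\in\R^{p\times n}$,
$B\in\R^{p\times m}$, $b\in\R^p$. The associated Lagrangian and dual objective are
\[
L(x,z,\lambda)=f(x)+g(z)+\ip{\lambda}{Ax+Bz-b},\qquad
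D(\lambda)=\inf_{x,z}L(x,z,\lambda).
\]
We fix a solution $(x^\star,z^\star)$ with a Lagrange multiplier
$\lambda^\star$, so that
\begin{equation}\label{KKT}
Ax^\star+Bz^\star=b,\qquad -A^T\lambda^\star\in\partial f(x^\star),\qquad
-B^T\lambda^\star\in\partial g(z^\star),
\end{equation}
and $D(\lambda^\star)=f(x^\star)+g(z^\star)$. Algorithm~\ref{ADMM} is the
alternating direction method of multipliers \cite{GabayMercier,GlowinskiMarrocco};
see \cite{Boyd} for a survey. As in \cite{ZAK}, its subproblems are assumed to
have minimizers.

\begin{algorithm}[ht]
\caption{ADMM}\label{ADMM}
Given $N$, a step length $t>0$ and starting points $\lambda^0,z^0$, compute for
$k=1,\dots,N$:
\begin{enumerate}
\item $x^k\in\argmin_x\ f(x)+\ip{\lambda^{k-1}}{Ax}+\tfrac t2\|Ax+Bz^{k-1}-b\|^2$,
\item $z^k\in\argmin_z\ g(z)+\ip{\lambda^{k-1}}{Bz}+\tfrac t2\|Ax^k+Bz-b\|^2$,
\item $\lambda^k=\lambda^{k-1}+t(Ax^k+Bz^k-b)$.
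\end{enumerate}
\end{algorithm}

Our performance measure is the dual gap $D(\lambda^\star)-D(\lambda^N)$.
Goldstein et al.\ \cite[Theorem 1]{Goldstein} showed that it is $O(1/N)$ for
small step lengths when both $f$ and $g$ are strongly convex. Using the
performance estimation method of Drori and Teboulle \cite{DroriTeboulle},
Zamani, Abbaszadehpeivasti and de Klerk dropped the strong convexity of $g$ and
found the best constant.

\begin{theorem}[{\cite[Theorem 3]{ZAK}}]\label{thm:ZAK}
Suppose that $x\mapsto f(x)-\tfrac{c_1}{2}\|Ax\|^2$ is convex for some $c_1>0$.
For $t\leq c_1$ and $N\geq4$,
\[
D(\lambda^\star)-D(\lambda^N)\leq
\frac{\|\lambda^0-\lambda^\star\|^2+t^2\|B(z^0-z^\star)\|^2}{4Nt}.
\]
\end{theorem}

The proof in \cite{ZAK} is the only one we know of. It sums six families of
interpolation inequalities, four of them with weights quadratic in the iteration
index. The sum is rearranged into squares and a quadratic form in $N+1$ vectors,
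whose matrix is shown to be positive semidefinite by computing its leading
principal minors. The companion bounds on the primal and dual residuals
\cite[Theorems 4 and 5]{ZAK} each need a further matrix of this kind.

The closest later result that we know of is due to Liu and Hu \cite{LiuHu}. By
an induction with a moving comparison point, they obtain the constant $1/(4Nt)$
for Douglas--Rachford splitting when the proximal step on the smooth function
comes first. Their theorem does not contain Theorem~\ref{thm:ZAK}, since
Algorithm~\ref{ADMM} corresponds to the opposite order on the dual problem:
$\lambda^k$ is the output of the first proximal step, and that step is taken on
the nonsmooth function. The two orders also admit different step lengths; see
Example~\ref{ex:step}.

In this paper we prove Theorem~\ref{thm:ZAK} for all $N\geq1$ without a matrix
certificate. The new ingredient is to follow the function
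$L(x,z,\lambda)-\tfrac t2\|Ax+Bz-b\|^2$ along the iterates. Each of the two
subproblems yields one inequality for this function, and the cross terms in the
two inequalities cancel (Lemma~\ref{lem:two}). Optimizing over a finite set of
points $x$ then leaves a scalar recursion, which telescopes
(Lemma~\ref{lem:sum}).

The other ingredients are adapted from earlier work. Lemma~\ref{lem:mono} is the
residual monotonicity argument of He and Yuan \cite{HeYuan}, with the strong
convexity term retained. Combining a descent inequality, a telescoping distance
and a monotone residual is familiar from G\"uler's analysis \cite{Guler} of the
proximal point method. For that method the constant $1/(4Nt)$ is due to Taylor,
Hendrickx and Glineur \cite[Theorem 4.1]{THG}, and a short potential function
proof appears in \cite{BergThomsen}. None of these results is invoked below; we
use only basic subdifferential calculus.

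\subsubsection*{Outline of the paper}
Section~\ref{sec:norm} normalizes the problem and lists the optimality
conditions. Section~\ref{sec:rate} contains three lemmas, the proof of the rate
in dual objective value, two examples, and the rates for the residuals.

\subsubsection*{Terminology and notation}
Norms and inner products are Euclidean, and $\dom f=\{x: f(x)<\infty\}$.
Following \cite{ZAK}, we write $\|x\|_A=\|Ax\|$, and $\mathcal F^A_c(\R^n)$ is
the class of closed proper functions $f$ for which $f-\tfrac c2\|\cdot\|_A^2$ is
convex. For $c=0$ we write $\mathcal F_0(\R^n)$. If $f\in\mathcal F^A_c(\R^n)$
and $\xi\in\partial f(y)$, then $\xi-cA^TAy$ is a subgradient of
$f-\tfrac c2\|\cdot\|_A^2$ at $y$, that is,
\begin{equation}\label{sc}
f(x)\geq f(y)+\ip{\xi}{x-y}+\tfrac c2\|x-y\|_A^2,\qquad x\in\R^n.
\end{equation}
The initial error is denoted by
\[
\Delta=\|\lambda^0-\lambda^\star\|^2+t^2\|z^0-z^\star\|_B^2 .
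\]

\section{Normalization and optimality conditions}\label{sec:norm}

Let $f\in\mathcal F^A_{c_1}(\R^n)$, $g\in\mathcal F_0(\R^m)$ and $0<t\leq c_1$.
Replace $b$ by $0$, and replace $f$ and $g$ by
\[
\tfrac1t\big(f(x^\star+x)-f(x^\star)+\ip{\lambda^\star}{Ax}\big)
\quad\text{and}\quad
\tfrac1t\big(g(z^\star+z)-g(z^\star)+\ip{\lambda^\star}{Bz}\big).
\]
The points $\big(x^k-x^\star,\,z^k-z^\star,\,(\lambda^k-\lambda^\star)/t\big)$
are ADMM iterates with step length $1$ for the new problem. The dual gap is
divided by $t$, the initial error is divided by $t^2$, and the modulus becomes
$c_1/t\geq1$. In all proofs we may therefore assume that
\begin{equation}\label{norm}
t=1,\quad b=0,\quad (x^\star,z^\star,\lambda^\star)=0,\quad f(0)=g(0)=0,\quad
f\in\mathcal F_1^A(\R^n).
\end{equation}
Then $D(\lambda^\star)=0$. By \eqref{KKT} and \eqref{sc} we have
$f\geq\frac12\|\cdot\|_A^2$ and $g\geq0$, so
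\begin{equation}\label{S}
L(x,z,\lambda)\geq\ip{\lambda}{Ax+Bz}+\tfrac12\|x\|_A^2
\qquad\text{for all }x,z,\lambda.
\end{equation}

For $1\leq k\leq N$, denote the residuals after steps 1 and 2, and their
difference, by
\[
s^k=Ax^k+Bz^{k-1},\qquad r^k=Ax^k+Bz^k,\qquad d^k=r^k-s^k=B(z^k-z^{k-1}).
\]
Step 3 reads $\lambda^k=\lambda^{k-1}+r^k$, and the optimality conditions of
steps 1 and 2 become
\begin{equation}\label{opt}
-A^T(\lambda^k-d^k)\in\partial f(x^k),\qquad -B^T\lambda^k\in\partial g(z^k).
\end{equation}
With \eqref{sc}, they give for all $x$ and $z$
\begin{align}
L(x,z^k,\lambda^k)&\geq L(x^k,z^k,\lambda^k)+\ip{d^k}{A(x-x^k)}
   +\tfrac12\|x-x^k\|_A^2 \label{X}\\
&\geq L(x^k,z^k,\lambda^k)-\tfrac12\|d^k\|^2, \label{X2}\\
L(x,z,\lambda^k)&\geq L(x,z^k,\lambda^k). \label{Z}
\end{align}

\section{Worst-case convergence rate}\label{sec:rate}

The three lemmas of this section are stated under normalization \eqref{norm}.
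For $1\leq k\leq N$, put
\[
\varphi_k(x)=\tfrac12\|Ax+Bz^k\|^2-L(x,z^k,\lambda^k),\qquad
q_k=\tfrac12\|r^k\|^2+\tfrac12\|s^k\|^2 .
\]
Thus $-\varphi_k$ is the augmented Lagrangian at $(z^k,\lambda^k)$ with penalty
parameter $-1$. It is finite on $\dom f$. We first check that $q_k$ does not
increase from the second iteration on.

\begin{lemma}\label{lem:mono}
For $2\leq k\leq N$,
\begin{equation}\label{sandwich}
\|r^k\|^2+\|d^k\|^2\leq\|s^k\|^2\leq\|r^{k-1}\|^2+\tfrac13\|d^{k-1}\|^2 .
\end{equation}
Consequently, if $N\geq2$,
\begin{equation}\label{chain}
\|s^2\|^2\geq q_2\geq\dots\geq\|s^N\|^2\geq q_N\geq\|r^N\|^2+\tfrac12\|d^N\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{opt} and the monotonicity of $\partial g$, we have
$\ip{r^k}{d^k}\leq0$. As $s^k=r^k-d^k$, this is the left inequality in
\eqref{sandwich}. Next, let $\delta=A(x^k-x^{k-1})=s^k-r^{k-1}$. The
subgradients of $f$ at $x^k$ and $x^{k-1}$ in \eqref{opt} differ by
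$-A^T(s^k+d^{k-1})$. Applying \eqref{sc} in both directions gives
$\ip{s^k+d^{k-1}}{\delta}\leq-\|\delta\|^2$, and hence
\[
\|s^k\|^2-\|r^{k-1}\|^2=2\ip{s^k}{\delta}-\|\delta\|^2
\leq-2\ip{d^{k-1}}{\delta}-3\|\delta\|^2\leq\tfrac13\|d^{k-1}\|^2 .
\]
The left inequality in \eqref{sandwich} implies
$\|s^k\|^2\geq q_k\geq\|r^k\|^2+\frac12\|d^k\|^2$. The right one then gives
$q_k\geq\|s^{k+1}\|^2$ for $2\leq k<N$, which proves \eqref{chain}.
\end{proof}

The next lemma is the reason for reversing the sign of the penalty. The same
inner product occurs in both of its inequalities, with opposite signs.

\begin{lemma}\label{lem:two}
For every $y\in\dom f$,
\begin{align}
\varphi_k(y)&\leq\varphi_k(x^k)+\ip{s^k}{A(y-x^k)}, && 1\leq k\leq N,\label{a}\\
\varphi_k(y)&\leq\varphi_{k-1}(y)-\ip{s^k}{A(y-x^k)}-q_k, && 2\leq k\leq N.\label{b}
\end{align}
\end{lemma}

\begin{proof}
Let $\delta=A(y-x^k)$, so that $Ay+Bz^k=r^k+\delta$ and
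$Ay+Bz^{k-1}=s^k+\delta$. By \eqref{X},
\[
\varphi_k(y)-\varphi_k(x^k)\leq
\tfrac12\|r^k+\delta\|^2-\tfrac12\|r^k\|^2-\ip{d^k}{\delta}-\tfrac12\|\delta\|^2
=\ip{s^k}{\delta}.
\]
For $k\geq2$, step 3 and inequality \eqref{Z} at iteration $k-1$ give
\[
L(y,z^k,\lambda^k)-\ip{r^k}{r^k+\delta}=L(y,z^k,\lambda^{k-1})
\geq L(y,z^{k-1},\lambda^{k-1}).
\]
Therefore
\[
\varphi_k(y)-\varphi_{k-1}(y)\leq
\tfrac12\|r^k+\delta\|^2-\tfrac12\|s^k+\delta\|^2-\ip{r^k}{r^k+\delta}
=-\ip{s^k}{\delta}-q_k. \qedhere
\]
\end{proof}

All three convergence rates will be read off from the following estimate.

\begin{lemma}\label{lem:sum}
Let $x\in\dom f$, $X=\{x,x^1,\dots,x^N\}$ and $H_k=\max_{y\in X}\varphi_k(y)$.
Then
\begin{equation}\label{master}
2NH_N+2\sum_{k=2}^N(k-1)q_k+\|\lambda^N\|^2\leq\Delta+\|x\|_A^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $k\geq2$. Adding \eqref{a} and \eqref{b} at a point $y\in X$ with
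$\varphi_k(y)=H_k$, we get
\[
2H_k-H_{k-1}+q_k\leq\varphi_k(x^k).
\]
Since $\varphi_k(x^k)\leq H_k$, this implies the descent inequality
$H_k-H_{k-1}+q_k\leq0$. Adding $k-2$ times the descent inequality to the
displayed one yields
\begin{equation}\label{step}
kH_k-(k-1)H_{k-1}+(k-1)q_k\leq\varphi_k(x^k).
\end{equation}
For $k=1$, choose $\bar y\in X$ with $\varphi_1(\bar y)=H_1$. By \eqref{a} and
$\ip uv\leq\frac14\|u+v\|^2$,
\begin{equation}\label{first}
H_1\leq\varphi_1(x^1)+\tfrac14\|A\bar y+Bz^0\|^2
\leq\varphi_1(x^1)+\tfrac12\|\bar y\|_A^2+\tfrac12\|z^0\|_B^2 .
\end{equation}
Finally, \eqref{S} and $\lambda^{k-1}=\lambda^k-r^k$ show that, for all $k\geq1$,
\[
2\varphi_k(x^k)\leq\|r^k\|^2-2\ip{\lambda^k}{r^k}-\|x^k\|_A^2
=\|\lambda^{k-1}\|^2-\|\lambda^k\|^2-\|x^k\|_A^2 .
\]
So the sum of \eqref{first} and of \eqref{step} for $k=2,\dots,N$ telescopes on
both sides, and gives
\[
2NH_N+2\sum_{k=2}^N(k-1)q_k+\|\lambda^N\|^2
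\leq\Delta+\|\bar y\|_A^2-\sum_{k=1}^N\|x^k\|_A^2 .
\]
The right-hand side is at most $\Delta+\|x\|_A^2$, because $\bar y$ is one of
$x,x^1,\dots,x^N$.
\end{proof}

We now obtain Theorem~\ref{thm:ZAK} without the restriction on $N$.

\begin{theorem}\label{thm:main}
Let $f\in\mathcal F^A_{c_1}(\R^n)$, $g\in\mathcal F_0(\R^m)$ and $0<t\leq c_1$.
For every $N\geq1$,
\begin{equation}\label{rate}
D(\lambda^\star)-D(\lambda^N)\leq
\frac{\|\lambda^0-\lambda^\star\|^2+t^2\|z^0-z^\star\|_B^2}{4Nt}.
\end{equation}
\end{theorem}

\begin{proof}
Assume \eqref{norm}. Let $x\in\dom f$, and put $\Gamma=-L(x,z^N,\lambda^N)$ and
$w=Ax+Bz^N$. By \eqref{Z}, the supremum of $\Gamma$ over $x$ is
$-D(\lambda^N)$, so we have to show that $4N\Gamma\leq\Delta$. With $H_N$ as in
Lemma~\ref{lem:sum}, we have three bounds on $\Gamma$:
\begin{align*}
2\Gamma&=2\varphi_N(x)-\|w\|^2\leq 2H_N-\|w\|^2,\\
2\Gamma&\leq-2\ip{\lambda^N}{w}-\|x\|_A^2
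   \leq\tfrac1N\|\lambda^N\|^2+N\|w\|^2-\|x\|_A^2,\\
2\Gamma&\leq-2\ip{\lambda^N}{r^N}+\|d^N\|^2
   \leq\tfrac1N\|\lambda^N\|^2+N\|r^N\|^2+\|d^N\|^2 .
\end{align*}
The second comes from \eqref{S}, and the third from \eqref{X2} and \eqref{S},
each followed by Young's inequality. Add the three bounds with weights $N$, $1$
and $N-1$. The third is present only if $N\geq2$, and then
$N\|r^N\|^2+\|d^N\|^2\leq Nq_N$ by \eqref{chain}. Hence
\[
4N\Gamma\leq2NH_N+N(N-1)q_N+\|\lambda^N\|^2-\|x\|_A^2 .
\]
By \eqref{chain}, $N(N-1)q_N\leq2\sum_{k=2}^N(k-1)q_k$. Thus the right-hand side
is at most $\Delta$ by \eqref{master}.
\end{proof}

The exactness of \eqref{rate} for $N\geq4$ was shown in \cite[Example 1]{ZAK}.
The following variant of that example covers every $N\geq1$.

\begin{example}\label{ex:tight}
Take $n=m=p=1$, $A=B=1$ and $b=0$. Let $f$ and $g$ be the indicator functions of
$\{0\}$ and $[0,\frac1{2Nt}]$, respectively. Then $f\in\mathcal F^A_{c_1}(\R)$
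for every $c_1>0$, and $(x^\star,z^\star,\lambda^\star)=0$ satisfies
\eqref{KKT}. From $\lambda^0=-1$ and $z^0=0$ the iterates are
\[
x^k=0,\qquad z^k=\tfrac1{2Nt},\qquad\lambda^k=-1+\tfrac k{2N},
\qquad k=1,\dots,N.
\]
Here $\Delta=1$ and $D(\lambda)=\frac1{2Nt}\min\{\lambda,0\}$, so both sides of
\eqref{rate} equal $\frac1{4Nt}$.
\end{example}

The next example shows that \eqref{rate} fails at $N=1$ whenever $t>c_1$. Hence
$(0,c_1]$ is the largest range of step lengths that is valid for all $N$. For
the opposite order of the proximal steps, with smoothness constant $1/c_1$, the
corresponding range is $(0,(2\sqrt2-1)c_1]$ by \cite[Theorem 1]{LiuHu}.

\begin{example}\label{ex:step}
With $A$, $B$, $b$ as in Example~\ref{ex:tight}, let $f(x)=\frac{c_1}2x^2$ and
let $g$ be the indicator function of $\{0\}$. Then
$(x^\star,z^\star,\lambda^\star)=0$ and $D(\lambda)=-\lambda^2/(2c_1)$. From
$\lambda^0=1$ and $z^0=-1/t$ we get $x^1=z^1=0$ and $\lambda^1=1$. For $N=1$ the
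left-hand side of \eqref{rate} is $\frac1{2c_1}$, and the right-hand side is
$\frac1{2t}$.
\end{example}

Lemma~\ref{lem:sum} also gives the two residual bounds, which are proved and
shown to be exact for $N\geq4$ in
\cite[Theorems 4 and 5, Examples 2 and 3]{ZAK}.

\begin{theorem}\label{thm:res}
Under the assumptions of Theorem~\ref{thm:main},
\[
\|Ax^N+Bz^N-b\|\leq\frac{\sqrt\Delta}{Nt}\quad(N\geq3),\qquad
\|z^N-z^{N-1}\|_B\leq\frac{\sqrt\Delta}{(N-1)t}\quad(N\geq2).
\]
\end{theorem}

\begin{proof}
The normalization leaves both sides of these inequalities unchanged, so assume
\eqref{norm}. Take $x=0$ in Lemma~\ref{lem:sum}. By \eqref{Z},
$L(0,z^N,\lambda^N)\leq L(0,0,\lambda^N)=0$, and then \eqref{X2} gives
$L(x^N,z^N,\lambda^N)\leq\frac12\|d^N\|^2$. Hence
\[
2H_N\geq2\varphi_N(x^N)\geq\|r^N\|^2-\|d^N\|^2
\qquad\text{and}\qquad H_N\geq\varphi_N(0)\geq0 .
\]
For $N\geq3$, the first of these bounds, together with \eqref{master} and
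\eqref{chain}, yields
\[
\Delta\geq N\big(\|r^N\|^2-\|d^N\|^2\big)
+N(N-1)\big(\|r^N\|^2+\tfrac12\|d^N\|^2\big)\geq N^2\|r^N\|^2 .
\]
For $N\geq2$, Lemma~\ref{lem:mono} shows that $q_k\geq\|s^N\|^2\geq\|d^N\|^2$
when $2\leq k<N$, and that $q_N\geq\frac12\|d^N\|^2$. Using $H_N\geq0$ in
\eqref{master}, we conclude that
\[
\Delta\geq(N-1)(N-2)\|d^N\|^2+(N-1)\|d^N\|^2=(N-1)^2\|d^N\|^2 . \qedhere
\]
\end{proof}

\section*{Concluding remarks}
The three exact sublinear rates of \cite{ZAK} follow from inequality
\eqref{master} and the monotonicity of the residuals. The proof also gives a
meaning to the condition $t\leq c_1$: it keeps the augmented Lagrangian convex
in $x$ when the penalty parameter $t$ is replaced by $-t$, and \eqref{a} is a
subgradient inequality for that convex function. We have not addressed the
sharper rates conjectured in \cite{ZAK} for relatively strongly convex $g$, nor
the largest admissible step length for a fixed $N\geq2$.

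\end{document}
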